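# A Short Proof of the 0.382 Guarantee for Offline Stochastic Matching, for All Patience Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic matching, edges exist independently with known probabilities, a probed edge must be matched if it exists, and each vertex tolerates a limited number of probes. Brubach, Grammel, Ma, MacRury and Srinivasan give a 0.382-approximate random-order probing algorithm for general graphs in which every vertex has patience at least 2. Their analysis uses an exchange argument from another paper and more than a thousand numerical minimizations. We change the attenuation function in their algorithm and obtain the same per-edge guarantee, with exactly the same constant, by a short and self-contained proof that needs no computer. The proof also covers vertices of patience 1.

## 1. Introduction

An instance of offline stochastic matching is a weighted graph whose edges are *active* independently, edge $e$ with a known probability $p_e$. An algorithm learns the state of an edge only by *probing* it. It may probe only edges with two unmatched endpoints, and a probed edge that turns out to be active joins the matching permanently. The goal is a matching of large expected weight.

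**Patience constraints.** Following Chen et al. [6], each vertex $v$ has a *patience* $t_v\in\{1,2,\dots\}\cup\{\infty\}$, which caps the number of probes to its incident edges.

**Probing orders allowed.** The benchmark is the best algorithm that chooses its probes adaptively. Our algorithm is *random-order*: it sees each edge once, in a uniformly random order, and decides immediately whether to probe it.

### 1.1. Summary of Results

The standard linear relaxation assigns a probing probability $y_e$ to each edge. The main result of Brubach et al. [5, Result 1 and Theorem 1] is a random-order algorithm that, given any feasible $y$, probes every edge $e$ with probability at least $\beta^*y_e$, provided that all patiences are at least 2. Here

$$\beta^*:=\int_0^1(1+x)^2\mathrm e^{-4x}\,dx=\frac{13-41\mathrm e^{-4}}{32}\approx0.38278 .$$

We prove this without the restriction on patience.

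**Result 1.** *For general graphs with arbitrary patiences, there is a random-order algorithm that probes every edge $e$ with probability at least $\beta^*y_e$. In particular, it is **0.382**-approximate.*

Our algorithm differs from that of [5] only in its attenuation function. Theorem 1 of [5] is phrased for particular time-independent attenuation functions. We prove its inequality for a time-dependent one and make no claim about those particular functions. Remark 1 gives the reason for the change.

Earlier guarantees include 0.25 by Bansal et al. [3] and 0.31 by Baveja et al. [4]. Pollner et al. [12] build on the analysis of [5] to reach 0.395, a constant we do not match. Derakhshan et al. [7] point out that both [5] and [12] need patience at least 2, and they supply the exchange argument used in the corrected version of [5]. With unit patiences, the algorithm of [5] can achieve as little as $1/3$ against the relaxation. To our knowledge, 0.31 was the best guarantee for general graphs with unrestricted patiences.

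**Corollary 1.** *If every patience is $1$ or $\infty$, the guarantee improves to $(1-\mathrm e^{-2})/2\approx$ **0.432**.*

For infinite patiences, this constant is due to [5].

### 1.2. Description of Techniques

Like [4, 5], we fix an edge and bound the probability that an earlier edge blocks one of its endpoints. The analysis in [5] first reduces to edge probabilities in $\{0,1\}$. It then treats patience 2 by an exchange argument, patiences 3 to 47 by numerical minimization, and larger patiences by a Chernoff bound. We use three steps instead, each uniform over all finite patiences $t\ge2$.

**An attenuation function that separates successes from failures.** When its endpoints have patience at least 2, an edge arriving at time $x$ is attenuated by $\mathrm e^{-2xp_ey_e}$. This is the square of the function used by Lee and Singla [10], following Ehsani et al. [8], and applied to matchings in [12]. With the square, we can condition on the absence of successes without pushing the failure probabilities above their unattenuated values. An edge's own attenuation cancels exactly against the capacity it occupies at its two endpoints. Patience 1 is handled as a matching constraint on the $y_e$, as is done for a single vertex in [7].

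**Rounding in place of the exchange argument.** The classical Poisson bound applies when at most $t-1$ failures are expected, but the relaxation allows up to $t$. The inequality we need is concave in each edge's failure probability. In the spirit of pipage rounding [1], we may therefore assume that the expectation is exactly $t-1$ or exactly $t$. The second case needs only a first-moment bound.

**Patience 2 is the worst case.** One integration by parts writes the loss caused by patience $t$ as a product of two factors, each decreasing in $t$. The only numerical fact needed is $8/3<\mathrm e$.

### 1.3. Roadmap

Section 2 sets up the relaxation and an order on functions. Section 3 gives the algorithm and proves Result 1 and Corollary 1.

## 2. Notation and Preliminaries

Let $G=(V,E)$ be a finite simple graph with weights $w_e\ge0$, and let $\delta(v)$ be the set of edges at $v$. Writing $z_e:=p_ey_e$, the relaxation of Bansal et al. [3] is

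$$\max\sum_{e\in E}w_ez_e\quad\text{subject to}\quad\sum_{e\in\delta(v)}z_e\le1,\quad\sum_{e\in\delta(v)}y_e\le t_v\quad(v\in V),\qquad y\in[0,1]^E.\tag{1}$$

The probing probabilities of any algorithm are feasible for (1), and their objective value is that algorithm's expected weight. So if $y$ is optimal, probing each $e$ with probability at least $cy_e$ is $c$-approximate.

A random-order algorithm can draw $|E|$ independent uniform points in $[0,1]$ and assign the $i$-th smallest to the $i$-th arriving edge. The resulting *arrival times* $\pi(e)$ are independent and uniform. An edge is *free* if, on its arrival, both endpoints are unmatched and have patience left.

**Definition 1.** For integrable functions $\phi,\psi$ of $x\in[0,1]$, write $\phi\succeq\psi$ if $\int_0^T\phi\ge\int_0^T\psi$ for every $T\in[0,1]$.

This is the familiar order of second-order stochastic dominance. It is transitive, it is implied by $\phi\ge\psi$, and

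$$\phi\succeq\psi\ \Longrightarrow\ h\phi\succeq h\psi\qquad\text{for every non-negative, non-increasing }h.\tag{2}$$

Indeed, $h(x)=\int_0^\infty\mathbf 1[h(x)>\lambda]\,d\lambda$, and each set $\{h>\lambda\}$ is an initial interval of $[0,1]$. Property (2) plays the role that Proposition 11 of [11] plays in [5].

## 3. Algorithm and Analysis for Result 1

### 3.1. Description of Algorithm and Attenuation Function

Let $y$ be feasible for (1). Define the *load* of an edge $e$ on an endpoint $r$ by

$$\ell_r(e):=\begin{cases}y_e&\text{if }t_r=1,\\ z_e&\text{otherwise.}\end{cases}$$

In both cases $\ell_r(e)\ge z_e$ and $\sum_{e\in\delta(r)}\ell_r(e)\le1$. The attenuation of $e=\{u,v\}$ at time $x$ is

$$a(e,x):=\mathrm e^{-x(\ell_u(e)+\ell_v(e))}.$$

> **Algorithm 1.** For each edge $e$, in increasing order of $\pi(e)$:
> 1. Draw independent bits $Y_e$ and $A_e$ with means $y_e$ and $a(e,\pi(e))$.
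> 2. If $Y_e=A_e=1$ and $e$ is free, probe $e$.

### 3.2. Analysis of the Attenuation Algorithm

**Theorem 1 (corresponds to Result 1).** *For arbitrary patiences, every feasible solution $y$ of (1), and every edge $e$, Algorithm 1 satisfies*

$$\mathbb E\big[a(e,\pi(e))\cdot\mathbf 1[e\text{ is free}]\big]\ge\beta^*.$$

*Hence $e$ is probed with probability at least $\beta^*y_e$.*

Fix $e=\{u,v\}$, and let $E(r):=\delta(r)\setminus\{e\}$ for $r\in\{u,v\}$. Call an edge $f$ a *candidate* if $Y_f=A_f=1$. Say that $r$ is *safe at time $x$* if the candidates in $E(r)$ arriving before $x$ are all inactive and number fewer than $t_r$. Let $S_r(x)$ be the probability of this event. It is non-increasing in $x$.

Only candidates are probed, so $e$ is free whenever $u$ and $v$ are both safe at time $\pi(e)$. The triples (arrival time, candidacy, activeness) are independent across edges, and $E(u)$, $E(v)$ and $\{e\}$ are disjoint. Therefore

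$$\mathbb E\big[a(e,\pi(e))\cdot\mathbf 1[e\text{ is free}]\big]\ge\int_0^1a(e,x)S_u(x)S_v(x)\,dx.\tag{3}$$

We bound $S_r$ using the non-increasing functions

$$H_t(x):=\Pr[\mathrm{Pois}((t-1)x)<t],\qquad H_\infty(x):=1.$$

Note that $H_1=1$ and $H_2(x)=(1+x)\mathrm e^{-x}$. The next two lemmas are proved in Sections 3.2.1 and 3.2.2.

**Lemma 1.** *For $r\in\{u,v\}$, we have $S_r\succeq\mathrm e^{-(1-\ell_r(e))x}H_{t_r}$.*

**Lemma 2.** *For every patience $t$, we have $\mathrm e^{-2x}H_t\succeq\mathrm e^{-2x}H_2$.*

*Proof of Theorem 1.* Apply Lemma 1 at $u$ and then at $v$, and then apply Lemma 2 twice. Each time, the remaining factors are non-negative and non-increasing, so (2) gives

$$a(e,x)S_uS_v\ \succeq\ a(e,x)\,\mathrm e^{-(2-\ell_u(e)-\ell_v(e))x}H_{t_u}H_{t_v}\ =\ \mathrm e^{-2x}H_{t_u}H_{t_v}\ \succeq\ \mathrm e^{-2x}H_2^2 .$$

The last function integrates to $\beta^*$ over $[0,1]$, so the theorem follows from (3). ∎

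#### 3.2.1. Bounding one endpoint

We begin with a classical inequality of Hoeffding [9] and Anderson and Samuels [2], a form of which is also used in [4, 5]. We include a proof, which uses the standard fact that a sum of independent Bernoulli variables has a unimodal distribution.

**Lemma 3.** *Let $k\ge1$ be an integer, and let $N$ be a finite sum of independent Bernoulli variables with $\mu:=\mathbb E[N]\le k$. Then $\Pr[N\le k]\ge\Pr[\mathrm{Pois}(\mu)\le k]$.*

*Proof.* Write $N=\sum_iB_i$, where $B_i$ has mean $b_i$ and $b_1$ is the largest mean. By continuity, assume $0<b_i<1$ for all $i$. For a random integer $R$, let $\Delta(R):=\Pr[R=k-1]-\Pr[R=k]$.

Replacing $B_1$ by two independent Bernoulli variables of mean $b_1/2$ lowers $\Pr[N\le k]$ by exactly $\frac14b_1^2\,\Delta(N-B_1)$. Repeatedly halving the largest mean in this way makes $N$ converge in distribution to $\mathrm{Pois}(\mu)$. So it suffices to show $\Delta(N-B_1)\ge0$.

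We have

$$\sum_ib_i(1-b_i)\Delta(N-B_i)=\sum_i\mathbb E\big[(B_i-b_i)\mathbf 1[N=k]\big]=(k-\mu)\Pr[N=k]\ge0,$$

so $\Delta(N-B_j)\ge0$ for some $j$. If $j=1$ we are done. Otherwise, put $R:=N-B_1-B_j$ and

$$\varphi(b):=(1-b)\Delta(R)+b\,\Delta(R+1),$$

so that $\varphi(b_1)=\Delta(N-B_j)\ge0$. If $\varphi(0)<0$, then unimodality of $R$ gives $\varphi(1)\le0$, and hence $\varphi(b_1)<0$, a contradiction. Thus the affine function $\varphi$ is non-negative on $[0,b_1]$, and $\Delta(N-B_1)=\varphi(b_j)\ge0$. ∎

The next lemma extends this bound to larger means. For $q\in[0,1]^n$, let $|q|:=\sum_iq_i$, and let $F_q(x)$ be the probability that independent Bernoulli variables with means $xq_1,\dots,xq_n$ sum to less than $t$.

**Lemma 4.** *Let $2\le t<\infty$ and $d\in[0,1]$. If $|q|\le t-1+d$, then $F_q\succeq\mathrm e^{-dx}H_t$.*

*Proof.* Appending coordinates to $q$ can only lower $F_q$, so assume $|q|=t-1+d$. Fix $T\in(0,1]$. We must show that

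$$\Phi(q):=\int_0^T\Big(F_q(x)-\mathrm e^{-(|q|-t+1)x}H_t(x)\Big)dx$$

is non-negative on $\{q\in[0,1]^n:\ t-1\le|q|\le t\}$.

In each coordinate, $F_q(x)$ is affine and the exponential is convex, so $\Phi$ is concave. If $|q|$ is not an integer, some coordinate is fractional. Move it to an end of its feasible interval without increasing $\Phi$. This makes either that coordinate or $|q|$ an integer. After at most $n$ moves, $|q|\in\{t-1,t\}$.

If $|q|=t-1$, then $F_q\ge H_t$ pointwise by Lemma 3, so $\Phi(q)\ge0$.

If $|q|=t$, then independently for each $i$, with probability $q_i$, place a uniform point in $[0,1]$. Thus $1-F_q(x)$ is the probability that $[0,x]$ contains at least $t$ points. Let $M$ be the number of points in $[0,T]$, so $\mathbb E[M]=tT$. Given $M$, these points are independent and uniform in $[0,T]$. If $M\ge t$, the $t$-th smallest has conditional mean $Tt/(M+1)$. Hence

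$$\int_0^T(1-F_q)\,dx=T\cdot\mathbb E\Big[\Big(1-\frac t{M+1}\Big)^{+}\Big]\le T\cdot\mathbb E\Big[\frac M{3t}\Big]=\frac{T^2}3 .$$

The inequality holds for each value of $M$. It is trivial for $M<t$ and an equality for $M=t=2$. For $M\ge3$ it follows from $t(M+1-t)\le(M+1)^2/4\le M(M+1)/3$. Consequently

$$\int_0^TF_q\,dx\ \ge\ T-\frac{T^2}3\ \ge\ T-\frac{T^2}2+\frac{T^3}6\ \ge\ 1-\mathrm e^{-T}\ \ge\ \int_0^T\mathrm e^{-x}H_t\,dx,$$

which says that $\Phi(q)\ge0$. ∎

*Proof of Lemma 1.* For $f\in E(r)$, let $\gamma_f:=\int_0^xa(f,\xi)\,d\xi$. Then $f$ is a candidate arriving before $x$ with probability $y_f\gamma_f$, and an active such candidate with probability $z_f\gamma_f$.

If $t_r=1$, then $a(f,\xi)\le\mathrm e^{-\xi y_f}$, and so

$$S_r(x)=\prod_{f\in E(r)}(1-y_f\gamma_f)\ge\prod_{f\in E(r)}\mathrm e^{-xy_f}\ge\mathrm e^{-(1-y_e)x},$$

as required.

Now let $t:=t_r\ge2$, and put $q_f:=y_f-z_f$ and $m:=\sum_{f\in E(r)}z_f\le1-z_e$. Since $a(f,\xi)\le\mathrm e^{-2\xi z_f}\le(1+\xi z_f)^{-2}$, we have $\gamma_f\le x/(1+xz_f)$. It follows that

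$$1-z_f\gamma_f\ge\frac1{1+xz_f}\ge\mathrm e^{-xz_f}\qquad\text{and}\qquad\frac{q_f\gamma_f}{1-z_f\gamma_f}\le xq_f.\tag{4}$$

By the first bound, with probability at least $\mathrm e^{-mx}$ no active candidate of $E(r)$ arrives before $x$. This settles $t=\infty$.

For finite $t$, condition on that event. The edges remain independent, and by the second bound each $f$ is a candidate arriving before $x$ with conditional probability at most $xq_f$. Thus $S_r\ge\mathrm e^{-mx}F_q$. Put $d:=1-z_e-m\in[0,1]$. The patience constraint gives $|q|\le t-y_e-m\le t-1+d$, so Lemma 4 and (2) yield

$$S_r\succeq\mathrm e^{-(m+d)x}H_t=\mathrm e^{-(1-z_e)x}H_t.\qquad∎$$

**Remark 1.** The second bound in (4) accounts for the fact that one edge cannot both succeed and fail. The proof of Lemma 2 in [5] instead splits each edge into two independent edges, with $p=0$ and $p=1$, and argues that this cannot help $e$. That step can fail. Take a star with patience 2 and edges $e,f,g$ having $(y,p)=(\frac12,1),(\frac12,\frac12),(1,0)$, and use the attenuation $1-z/2$ from [5]. Given $\pi(e)=x$, edge $e$ is free with probability $1-\frac7{32}x-\frac7{32}x^2$. After $f$ is split, this becomes $(1-\frac7{32}x)(1-\frac14x^2)$, whose integral is larger by $5/1536$. The example does not contradict the statement of Theorem 1 in [5], but it is why we choose an attenuation function satisfying (4).

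#### 3.2.2. Patience 2 is the worst case

*Proof of Lemma 2.* Since $H_1=H_\infty=1$, assume $2\le t<\infty$. Define

$$s(x):=x\mathrm e^{1-x},\qquad c_t:=\frac{(t-1)^t\,\mathrm e^{1-t}}{t!}.$$

On $[0,1]$, the function $s$ increases from 0 to 1. Differentiating the Poisson distribution function gives $H_t'=-tc_ts^{t-1}$.

The difference $H_t-H_2$ vanishes at 0. Its derivative is $s\cdot(2c_2-tc_ts^{t-2})$, in which the second factor is non-increasing. So $H_t-H_2$ is non-negative on an initial interval and non-positive on the rest of $[0,1]$. Consequently $\int_0^T\mathrm e^{-2x}(H_t-H_2)\,dx$ is smallest at $T=0$ or $T=1$. It therefore suffices to show that the loss

$$L_t:=\int_0^1\mathrm e^{-2x}(1-H_t)\,dx$$

satisfies $L_t\le L_2$.

Integrating by parts and using $s'=(1-x)\mathrm e^{1-x}$, we get

$$L_t=\int_0^1\frac{\mathrm e^{-2x}-\mathrm e^{-2}}2\;tc_ts^{t-1}\,dx=\mathrm e^{-2}\,c_t\int_0^1\frac{\sinh(1-x)}{1-x}\,(s^t)'\,dx .$$

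The last integral is the mean of a decreasing function of $x$ under the distribution function $s^t$. This distribution moves to the right as $t$ grows, so the integral decreases in $t$.

The factor $c_t$ decreases too. With $\theta:=1/t\in(0,\frac12]$,

$$\ln\frac{c_{t+1}}{c_t}=\ln\left[\frac1{\mathrm e}\cdot\frac t{t+1}\Big(\frac t{t-1}\Big)^t\right]=\sum_{j\ge1}\frac{\theta^j}{j+1}-\ln(1+\theta).$$

The right side is convex in $\theta$. It equals $0$ at $\theta=0$ and $\ln\frac8{3\mathrm e}<0$ at $\theta=\frac12$, so it is negative on $(0,\frac12]$. Hence $L_t\le L_2$. ∎

This completes the proof of Theorem 1.

### 3.3. Unit and Infinite Patience

If $t_u,t_v\in\{1,\infty\}$, then $H_{t_u}=H_{t_v}=1$. Omitting Lemma 2 from the proof of Theorem 1 shows that $e$ is probed with probability at least

$$y_e\int_0^1\mathrm e^{-2x}\,dx=\frac{1-\mathrm e^{-2}}2\,y_e ,$$

which proves Corollary 1.
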